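# A Nearly Least Favorable Distribution for Resubstitution with Identical Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two equally likely classes with a common distribution are considered in the limit where the ratio of dimension to sample size tends to $1/2-u$. A distribution, depending on the dimension and sample size, is constructed for which the smallest resubstitution error of a linear rule is asymptotic to $u^2$ as $u\to0$. This is optimal to within a factor of order $\ln(1/u)$.**

## I. Introduction

A statistician wants to guess the *state* $\theta\in\{1,2\}$ of an *observation* $X$ in $\boldsymbol R^d$, and has as *data* $n$ independent copies $(X_1,\theta_1),\dots,(X_n,\theta_n)$ of $(X,\theta)$. A linear rule makes the guess

$$\hat\theta=\begin{cases}1,&\text{if } w^tX\ge w_0\\ 2,&\text{if } w^tX<w_0,\end{cases}\tag{1}$$

where $w$ and $w_0$ may depend on the data in any way. Let $L$ be its conditional probability of error, and let $\hat L$, the resubstitution estimate, be the fraction of the data that it misclassifies. Devroye and Wagner [1] bounded $|\hat L-L|$, for all distributions and all procedures at once, by counting the dichotomies that (1) can produce.

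Suppose that the two states are equally likely and that $X$ has the same distribution $F$ in both. Then $L=1/2$ for every procedure. If $K$ is the fewest errors that a linear rule makes on the data, resubstitution can understate the probability of error by as much as $1/2-K/n$.

Cover [2] showed that $n$ points have at most $2\sum_{j\le d}\binom{n-1}{j}$ linear dichotomies, with equality in general position. For every $F$ that vanishes on hyperplanes it follows that

$$P[K=0]=P[N\le d],\tag{2}$$

where $N$ is binomial with parameters $n-1$ and $1/2$. A perfect fit is thus available until $n$ is about $2d$. Beyond that point $K$ depends on $F$, although the number of dichotomies does not. We ask how small $K$ can then be, and which $F$ makes it small. Except where stated otherwise, $n\to\infty$ with

$$d/n\to\rho=\tfrac12-u,\qquad 0<u<\tfrac12 .$$

A familiar counting argument (see, e.g., [3]) gives, for every $F$,

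$$P[K\le k]\le 2^{1-n}\sum_{j\le d}\binom{n-1}{j}\sum_{i\le k}\binom ni .\tag{3}$$

Hence $P[K\le\kappa n]\to0$, uniformly in $F$, whenever $\kappa<1/2$ and $H(\kappa)<\ln2-H(\rho)$, where $H$ is the binary entropy in nats. The resulting lower bound on $K/n$ is asymptotic to

$$\frac{u^2}{\ln(1/u)},\qquad u\to0.\tag{4}$$

The usual examples are far from (4). On the moment curve, $X=(T,T^2,\dots,T^d)$ with $T$ nonatomic, a linear rule changes its decision at most $d$ times along the ordered sample. The states change $N$ times, and one error accounts for at most two changes. So $K\ge(N-d)/2$, and $K/n$ is at least $u/2$ in the limit. For the standard normal distribution and $w_0=0$, Gardner and Derrida [4] computed a value that Stojnic [5] proved to be a lower bound on the limit of $K/n$. It is $P[G>z]$, where $G$ is standard normal and $E[G^2I_{[G>z]}]=u$, and it is asymptotic to $u/(2\ln(1/u))$. We know of no earlier distribution for which the error grows more slowly than this.

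It turns out that the exponent in (4) is the right one. Let $F^*$ be the distribution of

$$X=(G_1T,\;G_2T^2,\;\dots,\;G_dT^d),\tag{5}$$

where $G_1,\dots,G_d$ are standard normal, $\ln T$ is uniform on $[0,n^4]$, and all are independent. This is a mixture of normal distributions, so it has a density. We show that, under $F^*$ and for every $\epsilon>0$,

$$P\left[\frac{u^2}{1+2u}-\epsilon\;\le\;\frac Kn\;\le\;\frac12-\sqrt{\frac14-u^2}+\epsilon\right]\to1.\tag{6}$$

Both end points are asymptotic to $u^2$ as $u\to0$.

A typical sample from (5) realizes one of the oriented matroids of Lawrence and Weinberg [6]. Ramírez Alfonsín [7] studied these through monotone paths in a matrix of signs, and he and García-Colín and Larman [8] designed the matrix to control the worst labeling. Here the matrix is random, and the errors become jumps between coalescing random walks, much as in the distance studied by Vető and Virág [9].

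To prove (6), we first describe the linear dichotomies of the sample. Assume $d\le n$. Number the data so that $T_1<\dots<T_n$, write $G_{ij}$ for the $j$th normal variable of the $i$th observation, and put $G_{i0}=1$. Let $Y_i=1$ if $\theta_i=1$ and $Y_i=-1$ otherwise. With $c_0=-w_0$ and $c_j=w_j$, the rule (1) decides at $X_i$ according to the sign of

$$\sum_{j=0}^d c_jG_{ij}T_i^{\,j},\tag{7}$$

zero being counted as positive. Put $A=n^3$ and $B=2nA^2$, and let $\Omega$ be the event that

$$A^{-1}\le|G_{ij}|\le A\quad\text{and}\quad T_{i+1}\ge B^2T_i\qquad\text{for all } i,j.$$

By the union bound, $\Omega$ fails with probability at most $2nd/A+2n^{-2}\ln B=O(1/n)$. We claim that, on $\Omega$, the sign sequences produced by (7) are exactly those of the form

$$\sigma_{j(i)}\operatorname{sgn}G_{i,j(i)},\qquad 1\le i\le n,\tag{8}$$

where $0\le j(1)\le\dots\le j(n)\le d$ and $\sigma_0,\dots,\sigma_d$ are signs.

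Given such indices and signs, let $i_j$ be the number of $i$ with $j(i)<j$. Put $s_j=BT_{i_j}$ if $i_j\ge1$ and $s_j=T_1/B$ if $i_j=0$, and take $c_0=\sigma_0$ and $c_j=\sigma_j/(s_1\cdots s_j)$. The ratio of $|c_j|T_i^j$ to $|c_{j-1}|T_i^{j-1}$ is $T_i/s_j$. This is at least $B$ when $j\le j(i)$ and at most $1/B$ when $j>j(i)$. Each of the other $d$ terms of (7) is therefore, in modulus, at most $A^2/B\le1/(2d)$ times the term with index $j(i)$. Thus (7) has the sign (8).

Conversely, take any coefficients. We may assume they are not all zero, since the zero rule decides as $c=(1,0,\dots,0)$ does. For each $i$, some term of (7) has the sign of the sum and at least $1/d$ times the largest modulus. Indeed, either the largest term has that sign, or the at most $d$ terms that have it add up to at least its modulus. Call the index of such a term $j(i)$. If $j=j(i)$ exceeded $l=j(i+1)$, we would have

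$$dA^2|c_j|T_i^j\ge|c_l|T_i^l,\qquad dA^2|c_l|T_{i+1}^l\ge|c_j|T_{i+1}^j .$$

Multiplying gives $T_{i+1}/T_i\le(dA^2)^2<B^2$, which is impossible on $\Omega$. So $j(i)$ is nondecreasing, and (8) holds with $\sigma_j=\operatorname{sgn}c_j$, chosen arbitrarily when $c_j=0$. This proves the claim.

Now let $b_j(i)=Y_i\operatorname{sgn}G_{ij}$. These are independent fair signs, and we extend the array by further independent fair signs in the rows $j>d$. A *path* of length $t$ is a sequence of rows $0=j(0)\le j(1)\le\dots\le j(t)$ together with a sign $\sigma_j$ for every row. It *errs* at time $i\ge1$ if $b_{j(i)}(i)\ne\sigma_{j(i)}$. Let $R_k(t)$ be the smallest last row of a path of length $t$ with at most $k$ errors, and put $R_{-1}(t)=\infty$. By the claim,

$$K\le k\iff R_k(n)\le d\qquad\text{on }\Omega.\tag{9}$$

Clearly $R_k(t)\le R_{k-1}(t)$. Also, $R_k(t+1)-R_k(t)$ is 0 or 1, because a path can always avoid an error by entering the next row, whose sign is still free. Let $S_k(t)$ be the set of signs given to row $R_k(t)$ by the paths that attain it. To remain in that row a path must either have an error to spare or be correct. Hence

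$$R_k(t+1)=R_k(t)\iff R_{k-1}(t)=R_k(t)\ \text{ or }\ b_{R_k(t)}(t+1)\in S_k(t).\tag{10}$$

If $R_k(t)<R_{k-1}(t)$, let $\eta_k(t+1)$ be the indicator of the event $b_{R_k(t)}(t+1)\ne\max S_k(t)$. Otherwise let $\eta_k(t+1)$ be a fresh fair bit. Different values of $k$ in the first case consult different rows of column $t+1$, and that column is independent of the past. All the $\eta_k(t)$ are therefore independent fair bits. From (10),

$$R_k(t+1)\le\min\{R_k(t)+\eta_k(t+1),\;R_{k-1}(t)\},\tag{11}$$

with equality unless $R_k(t)<R_{k-1}(t)$ and $S_k(t)$ contains both signs.

In this exceptional case $R_k(t+1)=R_k(t)$. When $t=0$, it occurs only for $k=0$. When $t\ge1$, one of the two signs was an error at time $t$, so $k\ge1$ and $R_{k-1}(t-1)\le R_k(t)$. This gives $R_{k-1}(t)\le R_k(t)+1$. Consequently $R_0(t)=\eta_0(2)+\dots+\eta_0(t)$ and, for $k\ge1$,

$$R_k(t+1)\ge\min\{R_k(t)+\eta_k(t+1),\;R_{k-1}(t)-1\}.\tag{12}$$

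Define $Q_k(t)$ by the recursion (11) with equality, starting from $Q_k(0)=0$ and $Q_{-1}(t)=\infty$. Induction on $t$, using (11) and (12), shows that

$$Q_k(t)-k-1\le R_k(t)\le Q_k(t).\tag{13}$$

Writing $\tau(x,k)=Q_k(x+k)$, we have $\tau(0,k)=0$ and

$$\tau(x,k)=\min\{\tau(x-1,k)+\eta_k(x+k),\;\tau(x,k-1)\}.$$

Thus $\tau(x,y)$ is the least cost of an up-right lattice path from $(0,0)$ to $(x,y)$ when vertical edges are free and horizontal edges cost independent fair bits. Combining (9) and (13) gives, for $0\le k\le n$,

$$P[\tau(n-k,k)\le d]-O(1/n)\;\le\;P[K\le k]\;\le\;P[\tau(n-k,k)\le d+k+1]+O(1/n),\tag{14}$$

where the constants in $O(1/n)$ are absolute.

Seppäläinen [10] found the limit shape of this first-passage model: if $x/n\to\alpha$ and $y/n\to\beta$ with $\alpha\ge\beta>0$, then $\tau(x,y)/n\to(\sqrt\alpha-\sqrt\beta)^2/2$ in probability. So if $k/n\to\kappa\in(0,1/2)$,

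$$\tau(n-k,k)/n\to\tfrac12-\sqrt{\kappa(1-\kappa)}.$$

This limit is less than $\rho$ when $\kappa>1/2-\sqrt{1/4-u^2}$, and then (14) gives $P[K\le k]\to1$. It exceeds $\rho+\kappa$ when $\kappa<u^2/(1+2u)$, because then $\kappa<u$ and

$$(u-\kappa)^2\ge u^2-2u\kappa>\kappa(1-\kappa).$$

In that case (14) gives $P[K\le k]\to0$. This proves (6). If $w_0$ is required to be zero, row 0 is lost and $d-1$ replaces $d$, which leaves (6) unchanged.

Together, (4) and (6) say that the smallest resubstitution error obtainable from pure noise is $u^{2+o(1)}$ as $u\to0$. In particular, for small $u$ the moment curve is not least favorable, and neither is the normal distribution among rules with $w_0=0$. For $\rho=0.45$, the limiting values of $K/n$ are as follows.

| Distribution | Limiting $K/n$, in percent |
|---|---|
| Moment curve | at least 2.5 |
| Standard normal, $w_0=0$ | at least 0.62 |
| $F^*$ | between 0.227 and 0.251 |
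| Any distribution | at least 0.059 |

## II. Extensions

The inequalities (14) also give an exact analog of (2) when a fixed number $k$ of errors is tolerated. Suppose now that $(n-2d)/\sqrt n\to x$, with $x$ real. A lattice path is determined by the positions of its $k$ vertical edges. By Donsker's theorem, $(n-2\tau(n-k,k))/\sqrt n$ therefore converges in distribution to

$$\max_{0=t_0\le\dots\le t_{k+1}=1}\ \sum_{i=0}^k\big(W_i(t_{i+1})-W_i(t_i)\big),$$

where the $W_i$ are independent standard Brownian motions. Baryshnikov [11] and Gravner, Tracy, and Widom [12] showed that this maximum is distributed as $\Lambda_{k+1}$, the largest eigenvalue of a $(k+1)\times(k+1)$ Hermitian matrix $Z$ with density proportional to $e^{-\operatorname{tr}Z^2/2}$. That distribution is continuous, so under $F^*$

$$P[K\le k]\to P[\Lambda_{k+1}\ge x].\tag{15}$$

For $k=0$ this is the normal limit of (2). On the moment curve the limit remains normal for every fixed $k$, because there $P[N\le d]\le P[K\le k]\le P[N\le d+2k]$. Under $F^*$, by contrast, a single tolerated error lets the rule fit on the order of $\sqrt d$ more points.

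When $\rho$ is small, (3) is wasteful. We show next that, for all $n$, $d$, and $F$,

$$E\left[\frac12-\frac Kn\right]\le1.8\sqrt{\frac{d+1}{n}}.\tag{16}$$

The order of (16) goes back to Dudley [13], and only the constant is at issue. The proof uses chaining with mutual information [14] and the comparison of prediction error with information gain in [15].

Fix $X_1,\dots,X_n$ and put $V=d+1$. Let $Y=(Y_1,\dots,Y_n)$, and let $f\in\{-1,1\}^n$ list the decisions of a best rule, chosen as a function of $Y$. Then $1/2-K/n=f^tY/(2n)$. Draw indices $I_1,I_2,\dots$ uniformly from $\{1,\dots,n\}$, independently of each other and of $Y$, and set

$$D_m=(I_1,f_{I_1},\dots,I_m,f_{I_m}),\qquad M_m=E[f\mid D_m],\qquad v_m=1-E|M_m|^2/n.$$

Let $h_m$ be the conditional entropy of $f_{I_{m+1}}$ given $D_m$ and $I_{m+1}$. Since $H(p)\ge4p(1-p)\ln2$, we have $v_m\le h_m/\ln2$. By the chain rule, $h_0+\dots+h_{m-1}$ is the entropy of $f_{I_1},\dots,f_{I_m}$ given the indices. Cover's count therefore gives

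$$\sum_{j<m}h_j\le\phi(m),\qquad \phi(x)=\begin{cases}x,&x\le V\\ V\ln(ex/V),&x\ge V.\end{cases}\tag{17}$$

The same sum is the mutual information between $Y$ and $D_m$. The variational formula for relative entropy, together with $\cosh a\le e^{a^2/2}$, shows that every vector $g$ determined by $D_m$ satisfies

$$E[g^tY]\le\sum_{j<m}h_j+\tfrac12E|g|^2.\tag{18}$$

Put $\lambda_j=0.9\sqrt{j+2+8V}$ for $j\ge-1$, and

$$g_m=n^{-1/2}\sum_{j=0}^{m-1}\lambda_j(M_{j+1}-M_j).$$

Martingale increments are orthogonal, so $E|g_m|^2=\sum_{j<m}\lambda_j^2(v_j-v_{j+1})$. For any $r\ge1$,

$$n^{-1/2}(M_r-M_0)=\sum_{m=1}^{r-1}\left(\frac1{\lambda_{m-1}}-\frac1{\lambda_m}\right)g_m+\frac{g_r}{\lambda_{r-1}},$$

and all the coefficients are positive. Apply (18) to each $g_m$, note that $E[M_0^tY]=0$, and sum by parts. The result is

$$\begin{aligned}
n^{-1/2}E[M_r^tY]&\le\sum_{j=0}^{r-1}\left(\frac{h_j}{\lambda_j}+\frac{\lambda_j}{2}(v_j-v_{j+1})\right)\\
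&\le\frac{\lambda_{-1}}2+\sum_{j=0}^{r-1}h_j\left(\frac1{\lambda_j}+\frac{\lambda_j-\lambda_{j-1}}{2\ln2}\right)\\
&\le0.45\sqrt{8V+1}+1.436\sum_{j=0}^{r-1}\frac{h_j}{\sqrt{j+1+8V}}.
\end{aligned}$$

The weights in the last sum decrease. By (17) and another summation by parts, that sum is at most

$$\int_0^\infty\frac{\phi'(x)\,dx}{\sqrt{x+8V}}=\left(2(3-\sqrt8)+\frac1{\sqrt8}\ln\frac{3+\sqrt8}{3-\sqrt8}\right)\sqrt V<1.59\sqrt V.$$

Since $V\ge2$, we also have $0.45\sqrt{8V+1}<1.312\sqrt V$. Every index is eventually drawn, so $M_r\to f$ almost surely, and bounded convergence yields

$$E[f^tY]\le3.6\sqrt{Vn}.\tag{19}$$

This proves (16).

It follows from (6) and (16) that, for every $0<\rho<1/2$, all limit points of $\sup_FE[1/2-K/n]$ lie between

$$\sqrt{\rho(1-\rho)}\qquad\text{and}\qquad\min\{1/2,\;1.8\sqrt\rho\}.\tag{20}$$

The ratio of these quantities is always less than 1.9. Measured by the optimism of the estimate, $F^*$ is thus within that factor of the least favorable common distribution at every such $\rho$.

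The bound (19) also applies to the setting of [1], in which the two states have arbitrary distributions and samples of sizes $n_1$ and $n_2$. Let $L_i$ and $\hat L_i$ be the conditional error probability and its resubstitution estimate for state $i$. Open and closed half-spaces together form a class that is closed under complements. Symmetrization and (19) therefore bound the expected largest deviation of the $i$th empirical measure over this class by $3.6\sqrt{(d+1)/n_i}$. The bounded difference inequality [16] then gives, for every procedure and every $\epsilon>0$,

$$P\left[|\hat L_i-L_i|\ge3.6\sqrt{(d+1)/n_i}+\epsilon\right]\le e^{-2n_i\epsilon^2},\qquad i=1,2.\tag{21}$$

In the other direction, (6) remains true for the smallest value of $(\hat L_1+\hat L_2)/2$ when $n_1=n_2=n/2$ and both samples come from $F^*$. Such samples are obtained from our data by changing the states of randomly chosen members of the larger class. This affects $O(\sqrt n)$ points on average, and $K$ changes by no more than their number.

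Finally, suppose that the rule is linear in a fixed vector $\Phi(X)$ of $m$ measurable functions. Then (3), (16), and (21) hold with $m$ in place of $d$. Take $X$ uniform on $[0,1]$. There is a measurable $\Phi$, depending on $m$ and $n$, for which $\Phi(X)$ has the distribution $F^*$ in $\boldsymbol R^m$. With probability one it produces exactly as many dichotomies of the sample as the polynomials of degree at most $m$. Yet as $m/n\to1/2-u$, its smallest resubstitution error on pure noise is about $u^2$ for small $u$, while theirs is at least $u/2$. No count of dichotomies can tell the two apart.

We have not removed the factor $\ln(1/u)$ between (4) and (6), and we have not closed the gap in (20). Nor do we claim that identical classes are least favorable among all pairs of class distributions.
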